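# From Given Pairs to Chosen Pairs: Dimension-Free Robustness to Spurious Correlations via Two-Way Counterfactual Editing

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual pairs show a learner which features to ignore, but the guarantees for counterfactual matching call for one pair per spurious dimension. We ask what changes when the learner chooses the inputs to be edited. The answer depends on the direction of the edits. If inputs can be edited from each of two domains into the other, linear regression reaches relative error $\epsilon$ with $O(\kappa\log(1/\epsilon))$ pairs in any dimension, where $\kappa$ measures how unevenly the spurious directions shift. If only one direction is available, the worst-case number of pairs stays linear in the spurious dimension, even when both labeled distributions are known. We prove that the optimal error is governed by the less frequently used direction, and we determine its exact exponential rate. We also give dimension-free guarantees for noisy editors and for nonlinear Lipschitz editors.

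## 1 Introduction

A predictor that relies on an image background or a scanner artifact can fail when that feature changes. A counterfactual pair, which records the same unit in two domains, exposes such features without naming them.

Bai et al. (2025) turn this observation into Noisy Counterfactual Matching (NCM). The method estimates the spurious subspace from pair differences and runs empirical risk minimization (ERM) orthogonally to it. When the subspace has dimension $s$, their analysis uses $s$ linearly independent perfect pairs. For $k$ noisy pairs in $\mathbb R^d$, its successor GRIT has an error bound of order $\sqrt{d/k}$ (Bai et al., 2026).

These analyses take the pairs as given. Yet someone decides which image goes to the editor, or which specimen goes to the second instrument. This suggests a question: **if the learner chooses the inputs to be edited, does it still need one pair per spurious dimension?**

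Fewer than $s$ differences cannot span the spurious subspace, so any saving must come from finding the robust predictor without spanning it. Whether this is possible turns on a distinction that does not arise for sampled pairs. A chosen pair has a *direction*: the learner picks one endpoint and the editor supplies the other. Our contributions are:

- We show that one edit in each direction evaluates a product with the second-moment matrix of *all* counterfactual differences. This gives a matching method whose pair count does not depend on the dimension.
- We prove a lower bound for every adaptive randomized learner, with the same exponential rate when $s$ is large. In particular, one direction alone requires $\Omega(s)$ pairs.
- We extend the method to noisy editors, with optimal dependence on the noise.
- We remove the linearity of the editors. Under Lipschitz and Poincaré-type conditions, $O(1/\epsilon)$ pairs suffice, and the separation from one-way editing persists.

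**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm, $P_K$ is the orthogonal projector onto $K$, and $A^*$ is the conjugate transpose of a matrix $A$. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute in formal statements.

## 2 Problem Setup

### 2.1 The Robust Predictor

As in Bai et al. (2025), two latent structural causal models (SCMs) share their exogenous noise and observation map, and differ only at non-ancestors of the target. Running both on the same noise gives inputs $\mathbf x_0,\mathbf x_1\in\mathbb R^d$ with a common target $\mathrm y\in\mathbb R$, all square integrable. Let $\mathbb P_e$ be the law of $(\mathbf x_e,\mathrm y)$. We assume that $\Sigma_e=\mathbb E[\mathbf x_e\mathbf x_e^\top]$ is invertible and use coordinates in which $\Sigma_0=I$. Define
$$M=\mathbb E[(\mathbf x_0-\mathbf x_1)(\mathbf x_0-\mathbf x_1)^\top],\qquad S=\operatorname{range}(M),\qquad s=\dim S.$$
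Thus $S$ is the spurious subspace. Fix $\mu>0$ and $\kappa>1$ such that the nonzero eigenvalues of $M$ lie in $[\mu,\kappa^2\mu]$, and put
$$\rho=\frac{\kappa-1}{\kappa+1}.$$

We consider linear predictors under squared loss. The risk of $\theta$ in domain $0$ is $\|\theta-b\|^2$ plus a constant, where $b=\mathbb E[\mathbf x_0\mathrm y]$ is the population ERM solution.

**Definition 1** (Robust Predictor and Error). *The robust predictor is $\theta^\star=b-P_Sb$, the risk minimizer subject to $\theta\perp S$. The error of $\theta$ is $\operatorname{err}(\theta)=\|\theta-\theta^\star\|^2$.*

NCM returns $\theta^\star$ when given unlimited perfect data. The error controls the test risk under shifts along $S$, and it equals the excess test risk when the spurious features are resampled independently (Appendix A.1).

### 2.2 Editors

We treat unpaired data as cheap, so the learner knows $\mathbb P_0$ and $\mathbb P_1$. It learns how they are coupled only by calling an editor.

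**Assumption 1** (Linear Editors). *There are matrices $F,B$ with $\mathbb E[\mathbf x_1\mid\mathbf x_0]=F\mathbf x_0$ and $\mathbb E[\mathbf x_0\mid\mathbf x_1]=B\mathbf x_1$. On an input $p\in\mathbb R^d$ chosen by the learner, the forward editor returns $Fp$ and the backward editor returns $Bp$.*

Each call is an *edit* and produces one pair. The basic case is an invertible linear counterfactual map $\mathbf x_1=T\mathbf x_0$, where $F=T$ and $B=T^{-1}$. The assumption also covers centered Gaussian models in which the counterfactual is not determined by the input. Noisy and nonlinear editors are treated in Section 4.

## 3 Choosing Pairs via Two-Way Counterfactual Matching

**Two Edits Summarize All Pairs.** Expanding the definition of $M$ gives
$$Mv=\mathbb E[(\mathbf x_0-\mathbf x_1)\,\mathbf x_0^\top v]+\mathbb E[(\mathbf x_1-\mathbf x_0)\,\mathbf x_1^\top v].\tag{1}$$
Each term weights a pair by only one of its endpoints, so it can be evaluated by the editor that starts at that endpoint.

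**Proposition 1** (Two-Way Identity). *Under Assumption 1, for every $v\in\mathbb R^d$,*
$$Mv=(I-F)\Sigma_0v+(I-B)\Sigma_1v.$$

The input $\Sigma_ev=\mathbb E[\mathbf x_e(\mathbf x_e^\top v)]$ is the average of domain $e$ weighted by the predictions of $v$. We call the two edits in Proposition 1 a *probe* at $v$.

**Two-Way Counterfactual Matching (TCM).** Start from $\theta_0=b$. In round $t$, probe the current predictor to obtain $\delta_t=M\theta_t$, and refit:
$$\theta_{t+1}=\arg\min_\theta\ \mathbb E(\theta^\top\mathbf x_0-\mathrm y)^2\quad\text{s.t.}\quad\theta^\top\delta_j=0\ \text{ for all } j\le t.\tag{2}$$
This is the NCM objective with adaptively generated constraints. It needs no knowledge of $s$, $\mu$ or $\kappa$.

## 4 Theoretical Guarantees for Chosen Pairs

We first bound the error of TCM (Theorem 1) and of an arbitrary learner (Theorem 2), which determines the number of pairs (Corollary 3). We then allow noise (Theorem 4) and nonlinearity (Corollary 5). All proofs are in Appendix C.

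**Theorem 1** (Error Bound for TCM). *Under Assumption 1, after $m$ edits in each direction,*
$$\operatorname{err}(\theta_m)\le4\rho^{2m}\operatorname{err}(b).$$
*Moreover, $\theta_m=\theta^\star$ for $m\ge s$.*

**Theorem 2** (Lower Bound for All Learners). *Let $\kappa>1$, $s=2n$ and $d=2s$. There is a family of Gaussian linear instances with these parameters and invertible counterfactual maps, all sharing the same $\mathbb P_0$ and the same $\mathbb P_1$, with the following property.*

*Suppose an adaptive randomized learner makes at most $k\le n-2$ edits, and put $\gamma=k/(n-k-1)$. Let $m$ be either $k/2$ or an integer bound on the number of calls to one specified editor. Then on some member of the family its output satisfies*
$$\mathbb E\operatorname{err}(\hat\theta)\ \ge\ \frac14\Big(1-\frac1\kappa\Big)^2e^{-2\gamma}\,\rho^{2m(1+\gamma)}\operatorname{err}(b).$$

We draw three conclusions.

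**(i) The scarcer direction sets the rate:** Fix $\kappa\ge2$ and budgets of $k_\to$ forward and $k_\leftarrow$ backward edits. As $s\to\infty$, the minimax relative error lies between $1/16-o(1)$ and $4$ times
$$\rho^{\,2\min(k_\to,\,k_\leftarrow)}.$$

**(ii) Sampled pairs are one-way edits:** In the hard family, either editor can simulate a random labeled pair. The case $m=0$ therefore applies to every method based on sampled pairs, including NCM and GRIT.

**(iii) Unpaired data cannot replace the second editor:** The lower bound holds with full knowledge of both labeled distributions.

**Corollary 3** (Number of Pairs). *Let $\kappa\ge2$ and $0<\epsilon\le1/200$, and let $s\ge6$ be even. Let $k^\star$ be the least number of edits that guarantees $\mathbb E\operatorname{err}(\hat\theta)\le\epsilon\operatorname{err}(b)$ on all instances of Assumption 1 with parameters $s,\kappa$. Then*
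$$k^\star=\Theta\big(\min\{s,\ \kappa\log(1/\epsilon)\}\big).$$
*If $\epsilon\to0$ and $\kappa\log(1/\epsilon)=o(s)$, then*
$$k^\star=(1+o(1))\frac{\log(1/\epsilon)}{\log(1/\rho)}.$$
*With either editor alone, more than $(s-2)/4$ edits are necessary.*

**Noisy Pairs.** Call a probe *$(\eta,\nu)$-noisy* if it returns $Mv+\zeta$ where, conditionally on the past,
$$\|\mathbb E\zeta\|\le\eta\|v\|,\qquad\mathbb E\|\zeta-\mathbb E\zeta\|^2\le\nu^2\|v\|^2.$$
Noise is measured relative to the input, since a learner could otherwise remove it by rescaling. For example, noise of size $\sigma$ per coordinate, on inputs of the typical length $\sqrt d$, has relative size $\sigma$.

**Theorem 4** (Noisy Editors). *There is an absolute constant $C$ such that the following hold for $0<\epsilon\le1/9$.*

a) *If $\eta\le\mu\sqrt\epsilon/C$, then Algorithm 1 (Appendix B), given $\mu,\kappa,\nu$, achieves $\mathbb E\operatorname{err}(\hat\theta)\le\epsilon\|b\|^2$ with a number of $(\eta,\nu)$-noisy probes at most*
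$$C\Big(\kappa\log\frac1\epsilon+\frac{\nu^2}{\mu^2\epsilon}\Big).$$

b) *Let $\mu\le2$. Even for $d=2$, any learner with this guarantee needs $\nu^2/(9\mu^2\epsilon)$ edits in the worst case. If $\eta\ge2\mu\sqrt\epsilon$, no number of edits suffices.*

**Nonlinear Editors.** Identity (1) does not use linearity, and Theorem 4(a) uses the editors only through probes. We can therefore replace Assumption 1 by the following.

**Assumption 2** (Lipschitz Editors). *For $e\in\{0,1\}$, the editor out of domain $e$ is a map $\phi_e(x,\omega)$ with an independent random seed $\omega$ that the learner may reuse. The pair $(\mathbf x_e,\phi_e(\mathbf x_e,\omega))$ has the law of $(\mathbf x_e,\mathbf x_{1-e})$, and $x\mapsto x-\phi_e(x,\omega)$ is $\Lambda$-Lipschitz. The law $\pi_e$ of $\mathbf x_e$ satisfies $W_2^2(\pi,\pi_e)\le C_W\,\chi^2(\pi\|\pi_e)$ for every probability measure $\pi$.*

Here $W_2$ is the quadratic Wasserstein distance. For a smooth positive density with Poincaré constant $C_P$, the last condition holds with $C_W=2C_P$ (Liu, 2020). In particular, it holds for a Gaussian with $C_W$ equal to twice the norm of its covariance.

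**Corollary 5** (Nonlinear Editors). *Under Assumption 2, for $0<\epsilon\le1/9$, one can achieve $\mathbb E\operatorname{err}(\hat\theta)\le\epsilon\|b\|^2$ with*
$$O\Big(\kappa\log\frac1\epsilon+\frac{\Lambda^2C_W(1+\|\Sigma_1\|)}{\mu^2\epsilon}\Big)$$
*edits. Every edited input lies in the support of its domain.*

## 5 A Worked Example

We report no experiments. The following numbers evaluate the bounds above.

Take $\kappa=3$ and $s=10{,}000$, and ask for $10^{-4}$ times the error of ERM. TCM achieves this with 16 pairs, and no learner can guarantee it with 10. A learner with only one editor still retains 1.5% of the error of ERM after 2,499 pairs, in the worst case.

At $\kappa=3$, the hard family also satisfies Assumption 2, with $\mu=1/2$, $\Lambda^2=9/2$, $\|\Sigma_1\|=2$ and $C_W=4$. On the nonlinear class with these constants, a small fixed accuracy thus takes $O(1)$ two-way edits and $\Omega(s)$ one-way edits.

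## 6 Related Works

*Learning from paired data:* The closest work is Bai et al. (2025; 2026), from which we take the causal setting, the matrix $M$ and the orthogonality constraint. Mahajan et al. (2021) regularize representations using matched samples. Aimoldin et al. (2026) find the exact minimax risk of removing one mean shift with independent noisy pairs. These analyses do not let the learner design the inputs. Zhou et al. (2024) study invertible domain counterfactuals.

*Active data collection:* Gamella and Heinze-Deml (2020) choose interventions in order to identify causal parents. Bender et al. (2026) correct classifiers empirically with generated counterfactuals. We keep the two domains fixed and count the edits.

*Matrix-vector complexity:* Given Proposition 1, iteration (2) is the conjugate residual method (Stiefel, 1955), and Theorem 1 follows from its classical analysis. Following Braverman et al. (2020), Dereziński et al. (2026) prove that linear systems of condition number $\kappa$ need $\Omega(\kappa\log(1/\epsilon))$ products, and linearly many without transposes. Shamir (2026) obtains the former bound in dimension quadratic in the number of products. Halikias et al. (2026) and Chen et al. (2026) further study one-sided access.

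We borrow from this literature the idea of a hidden Haar matrix. Its theorems do not directly apply here, because our learner knows $\Sigma_1=TT^\top$ and seeks a projection. Indeed, orthogonal matrices, the one-sided hard case of Dereziński et al., are easy as counterfactual maps: the forward iteration $v\mapsto(v+Tv)/2$ multiplies the error by at most $1-\mu/4$. Theorem 2 uses a different family and counts the two directions separately.

*Other tools:* Proposition 1 rests on the adjointness of the two conditional expectation operators, familiar from Breiman and Friedman (1985). The operator $\Theta_t$ in Appendix C.3 is a value of the characteristic function of a partial isometry (Sz.-Nagy and Foiaș, 1970). Algorithm 1 uses polynomial preconditioning, as in Scaman et al. (2017). The coupling in Corollary 5 follows the method of measure-valued derivatives (Pflug, 1996).

## 7 Conclusion and Discussion

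Choosing the inputs removes the spurious dimension from the cost of counterfactual matching, provided that edits run in both directions. An editor that inserts a feature and one that removes it can together be worth far more than either alone.

This gain needs stronger access than NCM assumes. The learner must be able to synthesize inputs, and must know the unpaired second moments or, for Corollary 5, the unpaired laws. Corollary 5 counts edits only, and we do not claim that its rate is optimal. The cost of selecting inputs from a fixed finite pool remains open.

# Appendix

## A Expanded Explanation

### A.1 Error and Test Risk

Let a test input satisfy $\mathbf x_+-\mathbf x_0\in S$ and $\mathbb E[\mathbf x_+\mathbf x_+^\top]\preceq\lambda I$. Since $\theta^{\star\top}\mathbf x_+=\theta^{\star\top}\mathbf x_0$, the triangle inequality gives
$$\sqrt{\mathbb E(\theta^\top\mathbf x_+-\mathrm y)^2}\le\sqrt{\mathbb E(\theta^{\star\top}\mathbf x_0-\mathrm y)^2}+\sqrt{\lambda\operatorname{err}(\theta)}.$$
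Now take $\mathbf x_+=P_{S^\perp}\mathbf x_0+P_S\mathbf g$ with an independent $\mathbf g\sim N(0,I)$. Then $\mathbb E[\mathbf x_+\mathbf x_+^\top]=I$ and $\mathbb E[\mathbf x_+\mathrm y]=\theta^\star$, so the excess test risk is exactly $\operatorname{err}(\theta)$.

### A.2 Gaussian Triples Are Latent Causal Models

Every centered Gaussian triple $(\mathbf x_0,\mathbf x_1,\mathrm y)$ arises from two SCMs of the required kind. Put $\mathbf z_{\rm inv}=P_{S^\perp}\mathbf x_0=P_{S^\perp}\mathbf x_1$. By Gaussian regression, $\mathrm y$ is linear in $\mathbf z_{\rm inv}$ plus independent noise. Likewise $P_S\mathbf x_e=A_e(\mathbf z_{\rm inv},\mathrm y,\mathbf u)$ for linear maps $A_e$ and one Gaussian vector $\mathbf u$ independent of $(\mathbf z_{\rm inv},\mathrm y)$.

Use $A_e$ as the mechanism of $\mathbf z_{\rm spu}$ in domain $e$, and observe $\mathbf z_{\rm inv}+\mathbf z_{\rm spu}$. Only the mechanism of $\mathbf z_{\rm spu}$ changes, and $\mathbf z_{\rm spu}$ is not an ancestor of $\mathrm y$.

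### A.3 Editing Realistic Inputs

The inputs $\Sigma_ev$ need not resemble data. For $x\sim N(0,\Sigma_e)$, however, the reflection
$$x'=x-2\frac{v^\top x}{v^\top\Sigma_ev}\Sigma_ev$$
has the same law as $x$. Subtracting the linear edits of $x$ and $x'$ reveals the edit of $\Sigma_ev$. At twice the cost, TCM can therefore use inputs that are each distributed exactly like a training sample.

## B Algorithm for Noisy Editors

**Algorithm 1** (Noisy TCM). Set $L=\kappa^2\mu$ and $J=\lceil5\kappa\rceil$.

*Subroutine* $\mathrm{Filter}(v,\tau)$:

1. Let $N$ be the least positive integer with $JN\ge(576\nu/(\mu\tau))^2$. Write $g_t$ for the average of $N$ probes at $v_t$.
2. Set $v_0=v$, $v_1=v_0-2g_0/L$, and $v_{t+1}=2v_t-v_{t-1}-4g_t/L$ for $1\le t<J$.
3. Return $v-(v_0+2\sum_{t=1}^Jv_t)/(2J+1)$.

*Main loop.* Set $w_0=0$ and $\tau_t=2^{-t}/40$. For $t=0,1,\dots$, compute
$$\theta_t=b-\mathrm{Filter}(w_t,\tau_t),\qquad w_{t+1}=w_t+\mathrm{Filter}(\theta_t,\tau_t).$$
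Output $\theta_t$ at the first $t$ with $1.1\cdot2^{-t}\le\sqrt\epsilon$.

## C Proofs

### C.1 Proof of Proposition 1

Conditioning on $\mathbf x_0$ turns the first term of (1) into $\mathbb E[(I-F)\mathbf x_0\mathbf x_0^\top v]=(I-F)\Sigma_0v$. Conditioning on $\mathbf x_1$ turns the second into $(I-B)\Sigma_1v$. $\square$

### C.2 Proof of Theorem 1

Let $K_t=\operatorname{span}(\delta_0,\dots,\delta_{t-1})\subseteq S$, so that $\theta_t=b-P_{K_t}b$. If $\delta_t=0$, then $\theta_t\perp S$ and $b-\theta_t\in S$. Hence $\theta_t=\theta^\star$, and the iteration stays there. Otherwise $\theta_t^\top\delta_t=\theta_t^\top M\theta_t>0$ while $\theta_t\perp K_t$, so $\delta_t\notin K_t$. This can happen at most $s$ times.

Until termination, induction and a dimension count give $K_m=\operatorname{span}(Mb,\dots,M^mb)$. Therefore
$$\|\theta_m-\theta^\star\|=\operatorname{dist}(P_Sb,K_m)=\min_{\deg h\le m,\ h(0)=1}\|h(M)P_Sb\|.$$
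The degree-$m$ Chebyshev polynomial of $[\mu,\kappa^2\mu]$, normalized to equal $1$ at zero, is bounded by $2/(\rho^m+\rho^{-m})\le2\rho^m$ on that interval. Since $\operatorname{err}(b)=\|P_Sb\|^2$, the claim follows. $\square$

### C.3 Proof of Theorem 2

We hide a Haar unitary matrix in the counterfactual map. The posterior variance of the first block of $\theta^\star$ is then a sum of two terms, and each direction of editing can substantially reduce only one of them.

**The family.** Identify $\mathbb R^s$ with $\mathbb C^n$, so that transposes of complex-linear maps become adjoints. Fix a unit vector $a$ and put $\beta=(1-\rho)/\sqrt\rho$. For $V\in U(n)$, define
$$T=\begin{pmatrix}I&\beta V\\0&V\end{pmatrix},\qquad T^{-1}=\begin{pmatrix}I&-\beta I\\0&V^*\end{pmatrix},\qquad b=\begin{pmatrix}a\\0\end{pmatrix}.$$
Let $\mathbf x_0\sim N(0,I_{2s})$ and $\mathbf x_1=T\mathbf x_0$. Let $\mathrm y$ be $b^\top\mathbf x_0$ plus independent standard Gaussian noise. Appendix A.2 supplies the SCMs. The matrix $V$ only rotates the second block of $\mathbf x_0$, which is independent of the first block and $\mathrm y$ jointly. Hence neither $\mathbb P_0$ nor $\mathbb P_1$ depends on $V$.

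We have $M=(T-I)(T-I)^*=GG^*$, where
$$G=\begin{pmatrix}\beta I\\I-V^*\end{pmatrix},\qquad G^*G=(\beta^2+2)I-V-V^*=\rho^{-1}(I-\rho V)(I-\rho V)^*.$$
So $M$ has real rank $s$. Its nonzero eigenvalues lie in $[(1-\rho)^2/\rho,(1+\rho)^2/\rho]$, whose endpoints have ratio $\kappa^2$.

For any contraction $A$, the resolvent $R_A=(I-\rho A)^{-1}$ satisfies
$$R_A+R_A^*-I=R_A^*(I-\rho^2A^*A)R_A.\tag{3}$$
Write $R=R_V$. By (3), the first block of $P_Sb=G(G^*G)^{-1}G^*b$ is
$$(1-\rho)^2R^*Ra=\kappa^{-1}(R+R^*-I)a.\tag{4}$$
From now on $V$ is Haar distributed. Its law is invariant under multiplication by a phase, so $\mathbb ER=I$ and
$$\mathbb E\operatorname{err}(b)=\mathbb E[b^\top P_Sb]=1/\kappa.\tag{5}$$

**The posterior.** Condition on the learner's random seed. One product with $V$ simulates a forward edit, and one product with $V^*$ simulates a backward edit. We give the learner these products.

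Before step $t+1$, replace the query by its normalized component orthogonal to the complex subspace on which the answer is already known. If that component vanishes, use any new direction. If the learner stops early, add queries until there are exactly $k$, avoiding the specified editor if there is one. None of this loses information.

After $t$ steps, the history $\mathcal F_t$ consists of $n\times t$ matrices $X_t,Y_t$ with orthonormal columns and $VX_t=Y_t$. Let $X_t^\perp,Y_t^\perp$ be the complements of their column spaces, and put $V_t=Y_tX_t^*$. Given $\mathcal F_t$,
$$V=V_t+W,\qquad W\text{ a Haar isometry from }X_t^\perp\text{ onto }Y_t^\perp,$$
with $W$ extended by zero. This follows by induction. A Haar isometry maps a fixed unit vector to a uniform one. Given that image, its restriction to the complement is still unitarily invariant, hence Haar. The same applies to its inverse.

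Step $t+1$ appends unit vectors $p\in X_t^\perp$ and $q\in Y_t^\perp$ with $Vp=q$. In a forward step, $p$ is chosen and $q$ is uniform. In a backward step, $q$ is chosen and $p$ is uniform. The direction is $\mathcal F_t$-measurable. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$ and $\operatorname{Var}_t(\xi)=\mathbb E_t\|\xi-\mathbb E_t\xi\|^2$, and define
$$R_t=(I-\rho V_t)^{-1},\qquad r_t=P_{X_t^\perp}R_ta,\qquad r_t'=P_{Y_t^\perp}R_t^*a.$$

**Lemma 1** (Exact Posterior Variance).
$$\operatorname{Var}_t(Ra+R^*a)=\frac{\rho^2}{1-\rho^2}\big(\|r_t\|^2+\|r_t'\|^2\big).$$

*Proof.* Replacing $W$ by $zW$ with $|z|=1$ preserves its conditional law. The function $R(z)=(I-\rho V_t-\rho zW)^{-1}$ is holomorphic near the closed unit disc, because $\|V_t+zW\|\le1$ on it. Averaging over $z$ gives $\mathbb E_tR=R_t$.

On the circle, $R(z)a-R_ta$ has only positive Fourier modes, and $R(z)^*a-R_t^*a$ has only negative ones. So the variances of $Ra$ and $R^*a$ add. Applying (3) to $V$ and to $V_t$ gives
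$$(1-\rho^2)\mathbb E_t\|Ra\|^2=a^*(R_t+R_t^*-I)a=(1-\rho^2)\|R_ta\|^2+\rho^2\|r_t\|^2.$$
Thus $\operatorname{Var}_t(Ra)=\rho^2\|r_t\|^2/(1-\rho^2)$. The computation for $R^*a$ is symmetric. $\square$

We will use two standard facts.

- **(F1)** If $f$ is vector-valued and holomorphic near the closed unit disc, the mean of $\log\|f\|^2$ on the circle is at least $\log\|f(0)\|^2$. Equality holds if $f$ is scalar and has no zeros there.
- **(F2)** Project a uniform unit vector of $\mathbb C^N$ onto a fixed $j$-dimensional subspace. The squared length is $\mathrm{Beta}(j,N-j)$, and its logarithm has mean $-\sum_{i=j}^{N-1}1/i$.

Put $\ell=\log(1/\rho^2)$. Let $\Theta_t:Y_t^\perp\to X_t^\perp$ be the restriction of $P_{X_t^\perp}R_t$, and let $D_t=-\log|\det\Theta_t|^2$, computed in orthonormal bases.

**Lemma 2** (Determinant Bound). *$\Theta_t$ is a contraction, so $D_t\ge0$. Moreover, $D_0=0$ and $\mathbb E_tD_{t+1}\le D_t+\ell$.*

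*Proof.* For $q\in Y_t^\perp$ and $v=R_tq$, the sum $v=q+\rho V_tv$ is orthogonal. Therefore
$$\|\Theta_tq\|^2=\|v\|^2-\|V_tv\|^2=\|q\|^2-(1-\rho^2)\|V_tv\|^2\le\|q\|^2.$$
Complete $X_t,Y_t$ to unitary matrices $\bar X,\bar Y$, and put $C_t=X_t^*Y_t$. The leading $t\times t$ block of $\bar Y^*(I-\rho V_t)\bar X$ is $C_t^*-\rho I$. The complementary block of its inverse is $\Theta_t$. Jacobi's identity for complementary minors, together with $\det(I-\rho V_t)=\det(I-\rho C_t)$, gives
$$|\det\Theta_t|=\frac{|\det(\rho I-C_t)|}{|\det(I-\rho C_t)|}.$$

For $|z|=1$, replace $q$ by $zq$ in a forward step, or $p$ by $\bar zp$ in a backward step. This preserves the conditional law and multiplies the last column, respectively row, of $C_{t+1}$ by $z$. The resulting matrix $C(z)$ is a contraction for all $|z|\le1$, so $\det(I-\rho C(z))$ has no zeros in the closed disc. Also
$$\det(I-\rho C(0))=\det(I-\rho C_t),\qquad\det(\rho I-C(0))=\rho\det(\rho I-C_t).$$
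Apply (F1) to the numerator and the denominator. $\square$

**Lemma 3** (Progress of One Edit). *Let $N=n-t\ge3$. Then*
$$\mathbb E_t\log\|r_{t+1}\|^2\ \ge\ \log\|r_t\|^2-\frac2{N-2}-\mathbf 1\{\text{step }t+1\text{ is forward}\}\Big(\ell+\frac{D_t}{N-2}\Big).$$
*The same holds for $r'_t$ with "backward" in place of "forward".*

*Proof.* Write $r=r_t$, $w=\Theta_tq$ and $\alpha=p^*r$. Insert the phase $z$ as in Lemma 2, so that $V_{t+1}=V_t+zqp^*$. By the Sherman–Morrison formula, $r_{t+1}$ becomes
$$f(z)=(I-pp^*)\Big(r+\frac{\rho z\alpha}{1-\rho z\,p^*w}\,w\Big).$$
This is holomorphic near the closed disc, since $\|w\|\le1$.

In a backward step, $f(0)=(I-pp^*)r$ with $p$ uniform. Facts (F1) and (F2) give the lower bound $\log\|r\|^2-1/(N-1)$.

In a forward step, choose an $\mathcal F_t$-measurable projector $\Pi$ onto an $(N-2)$-dimensional subspace of $X_t^\perp$ orthogonal to $p$ and $r$. Then $\Pi f(0)=0$, so
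$$\tilde f(z)=(I-\Pi)f(z)+z^{-1}\Pi f(z)$$
is holomorphic. It has the same norm as $f$ on the circle, and
$$\|\tilde f(0)\|^2=\|r\|^2-|\alpha|^2+\rho^2|\alpha|^2\|\Pi w\|^2\ \ge\ \rho^2\|\Pi w\|^2\|r\|^2.$$
By (F1), it remains to show that $\mathbb E_t\log\|\Pi w\|^2\ge-(2+D_t)/(N-2)$.

Let $\sigma_1,\dots,\sigma_{N-2}$ be the singular values of $\Pi\Theta_t$ as a map into the range of $\Pi$. In a suitable orthonormal basis, $\prod_i\sigma_i^2$ is a principal minor of $\Theta_t\Theta_t^*$. The complementary minor is at most $1$, so Fischer's inequality gives $\prod_i\sigma_i^2\ge e^{-D_t}$.

Expand $q$ in right singular vectors, and put $Z=\sum_{i\le N-2}|q_i|^2$. By concavity,
$$\log\|\Pi w\|^2\ \ge\ \log Z+\sum_{i\le N-2}\frac{|q_i|^2}{Z}\log\sigma_i^2.$$
Each weight has mean $1/(N-2)$, and $\mathbb E_t\log Z\ge-2/(N-2)$ by (F2). This proves the bound for $r_t$.

Replacing $V$ by $V^*$ exchanges the two directions, exchanges $r_t$ with $r_t'$, and replaces $\Theta_t$ by $\Theta_t^*$. This gives the bound for $r'_t$. $\square$

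**Conclusion of the proof.** The quantities $-D_t$, $\log\|r_t\|^2$ and $\log\|r'_t\|^2$ are bounded above, so the lemmas show inductively that they are integrable. Note that $r_0=r_0'=a$, and that $n-t-2\ge n-k-1$ for $t<k$.

Suppose first that there are at most $m$ forward steps. Let $\tau_j$ be the time just before the $j$th one, or $k$ if there is no such step. This is a bounded stopping time, and $D_t-t\ell$ is a supermartingale, so $\mathbb ED_{\tau_j}\le k\ell$. Summing Lemma 3 yields
$$\mathbb E\log\|r_k\|^2\ \ge\ -2\gamma-m\ell-\frac{mk\ell}{n-k-1}=-2\gamma-m\ell(1+\gamma).\tag{6}$$
If there are at most $m$ backward steps, (6) holds for $r'_k$.

For the choice $m=k/2$, add the two inequalities of Lemma 3. Each step activates exactly one indicator, so
$$\mathbb E\log\|r_k\|^2+\mathbb E\log\|r_k'\|^2\ge-4\gamma-k\ell(1+\gamma).$$
Hence (6) holds for at least one of $r_k,r'_k$ in every case.

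By (4), Lemma 1 and Jensen's inequality,
$$\mathbb E\operatorname{err}(\hat\theta)\ \ge\ \kappa^{-2}\,\mathbb E\operatorname{Var}_k(Ra+R^*a)\ \ge\ \frac{\rho^2}{\kappa^2(1-\rho^2)}\,e^{-2\gamma}\rho^{2m(1+\gamma)}.$$
Finally, $\rho^2/(\kappa(1-\rho^2))=\frac14(1-1/\kappa)^2$. Together with (5), this shows that the claimed inequality holds on average over $V$, and therefore for some $V$. $\square$

### C.4 Proof of Corollary 3

Theorem 1 gives
$$k^\star\le\min\Big\{2s,\ 2+\frac{\log(4/\epsilon)}{\log(1/\rho)}\Big\},$$
and $2/\kappa\le\log(1/\rho)\le4/\kappa$.

If a successful learner uses $k\le(s-2)/4$ edits, then $\gamma\le1$, and Theorem 2 gives $\epsilon\ge\rho^{2k}/(16e^2)$. Since $16e^2<119$ and $\epsilon\le1/200$, this forces $k=\Omega(\kappa\log(1/\epsilon))$. With one editor we may take $m=0$, which gives the contradiction $\epsilon>1/119$.

If $\kappa\log(1/\epsilon)=o(s)$, the upper bound shows that $\gamma=o(1)$ at $k=k^\star$. Theorem 2 then gives $(1+o(1))k^\star\log(1/\rho)\ge\log(1/\epsilon)-O(1)$. $\square$

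### C.5 Proof of Theorem 4

Write $\|\xi\|_{L^2}=(\mathbb E\|\xi\|^2)^{1/2}$, and let $\mathsf T_t,\mathsf U_t$ be the Chebyshev polynomials of the first and second kind.

**The filter.** Put $H=I-2M/L$. Without noise, $v_t=\mathsf T_t(H)v$, and the filter returns $Qv$ for a polynomial $Q$ in $M$. At an eigenvalue $\cos\varphi$ of $H$, the eigenvalue of $I-Q$ is
$$\frac{\sin((J+\frac12)\varphi)}{(2J+1)\sin(\varphi/2)}.$$
This equals $1$ on $S^\perp$. On $S$ it has modulus at most $1/10$, because $\sin(\varphi/2)\ge1/\kappa$. So $Q$ vanishes on $S^\perp$ and has spectrum in $[0.9,1.1]$ on $S$.

With noise, put $\zeta_j=g_j-Mv_j$. Solving the recurrence gives
$$v_t-\mathsf T_t(H)v=-\sum_{j<t}c_j\mathsf U_{t-1-j}(H)\zeta_j,\qquad 0<c_j\le4/L,\qquad\|\mathsf U_{t-1-j}(H)\|\le J.$$
Let $A=\max_{t\le J}\|v_t\|_{L^2}$, which is finite. Split each probe error into its conditional mean and a martingale difference. The martingale differences are orthogonal in $L^2$, so
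$$\|v_t-\mathsf T_t(H)v\|_{L^2}\le\frac{4J^2}{L}\Big(\eta+\frac{\nu}{\sqrt{JN}}\Big)A\le\frac{\tau A}2.$$
The last step uses $4J^2/L\le144/\mu$ and holds whenever $\eta\le\mu\tau/576$. For $\tau\le1$ it follows that $A\le2\|v\|_{L^2}$. Averaging over $t$ gives
$$\|\mathrm{Filter}(v,\tau)-Qv\|_{L^2}\le\tau\|v\|_{L^2}.\tag{7}$$

**Part (a).** Normalize $\|b\|=1$. Every tolerance used satisfies $\tau_t\ge\sqrt\epsilon/88$, so (7) applies when $C$ is large enough. Let $\xi_t,\xi'_t$ be the errors of the two filter calls in round $t$, and put $e_t=P_Sb-Qw_t\in S$. Then
$$\theta_t=\theta^\star+e_t-\xi_t,\qquad w_{t+1}-w_t=Qe_t-Q\xi_t+\xi'_t,$$
$$e_{t+1}=(I-Q^2)e_t+Q^2\xi_t-Q\xi_t'.$$

We show by induction that $\|e_t\|_{L^2}\le2^{-t}$ and $\|w_t\|_{L^2}\le4(1-2^{-t})$. Both hold at $t=0$. Given them, (7) yields $\|\xi_t\|_{L^2}\le0.1\cdot2^{-t}$. Hence $\|\theta_t\|_{L^2}\le2.1$ and $\|\xi_t'\|_{L^2}\le0.1\cdot2^{-t}$. Therefore
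$$\|e_{t+1}\|_{L^2}\le(0.21+0.121+0.11)2^{-t}\le2^{-t-1},\qquad\|w_{t+1}-w_t\|_{L^2}\le2\cdot2^{-t},$$
which completes the induction.

Thus $\|\theta_t-\theta^\star\|_{L^2}\le1.1\cdot2^{-t}$. Round $t$ uses at most $2J+2(576\nu/(\mu\tau_t))^2$ probes. Summing over the $O(\log(1/\epsilon))$ rounds proves (a).

**Part (b).** Let $b=(1,0)$ and $u_\pm=(\cos\varphi,\pm\sin\varphi)$, where $\sin2\varphi=\Delta:=3\sqrt\epsilon$. Put $M_\pm=\mu u_\pm u_\pm^\top$. Then $\|M_+-M_-\|=\mu\Delta$.

For each sign, take independent $\mathbf c\sim N(0,I-M_\pm/4)$ and $\mathbf h\sim N(0,M_\pm/4)$. Set $\mathbf x_0=\mathbf c+\mathbf h$ and $\mathbf x_1=\mathbf c-\mathbf h$. Let $\mathrm y$ be $b^\top(I-M_\pm/4)^{-1}\mathbf c$ plus independent Gaussian noise that brings its variance to $3$. Then $\Sigma_e=I$ and $\mathbb E[\mathbf x_e\mathrm y]=b$, so $\mathbb P_0,\mathbb P_1$ do not depend on the sign. We have $F=B=I-M_\pm/2$, and the two robust predictors are at distance $\Delta$.

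Let $\mathrm{TV}$ be the total variation distance between the two transcripts. Le Cam's two-point bound gives an average error of at least $(1-\mathrm{TV})\Delta^2/4$. Error at most $\epsilon$ thus requires $\mathrm{TV}\ge5/9$.

Let each edit of $p$ carry independent noise $N(0,\nu^2\|p\|^2I_2/4)$, which makes probes $(0,\nu)$-noisy. Each edit contributes at most $\mu^2\Delta^2/(2\nu^2)$ to the Kullback–Leibler divergence. The chain rule and Pinsker's inequality give $k\ge\nu^2/(\mu^2\Delta^2)=\nu^2/(9\mu^2\epsilon)$.

For the bias claim, let both editors return $p-(M_++M_-)p/4$ under either sign. Probes then have relative bias $\mu\Delta/2\le2\mu\sqrt\epsilon$, and $\mathrm{TV}=0$. $\square$

### C.6 Proof of Corollary 5

We build an unbiased probe from four edits. Put
$$\delta_e(x,\omega)=x-\phi_e(x,\omega),\qquad f_e(x)=v^\top(x-\mathbb E\mathbf x_e),\qquad\bar\delta=\mathbb E\mathbf x_0-\mathbb E\mathbf x_1.$$
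By (1),
$$Mv=\bar\delta\bar\delta^\top v+\sum_{e=0,1}\mathbb E[\delta_e(\mathbf x_e,\omega)f_e(\mathbf x_e)].$$
The first term is known from unpaired data.

Fix $e$, and let $f_\pm$ be the positive and negative parts of $f_e$. They have a common mean $Z$ under $\pi_e$. If $Z=0$, the corresponding term vanishes. Otherwise $\pi_\pm=f_\pm\pi_e/Z$ are probability measures with $\chi^2(\pi_\pm\|\pi_e)\le\mathbb Ef_\pm^2/Z^2$.

Draw $(x_+,x_-)$ from a $W_2$-optimal coupling of $\pi_+$ and $\pi_-$, and edit both with the same fresh seed. Then
$$Z\big(\delta_e(x_+,\omega)-\delta_e(x_-,\omega)\big)$$
is unbiased for the term indexed by $e$. By the Lipschitz condition and the triangle inequality through $\pi_e$, its second moment is at most
$$\Lambda^2Z^2W_2^2(\pi_+,\pi_-)\le2\Lambda^2C_W\big(\mathbb Ef_+^2+\mathbb Ef_-^2\big)\le2\Lambda^2C_W\|\Sigma_e\|\,\|v\|^2.$$
Independent draws for the two domains give a $(0,\nu)$-noisy probe with $\nu^2=2\Lambda^2C_W(1+\|\Sigma_1\|)$. Theorem 4(a) completes the proof. $\square$
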